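# Bayesian compressed sensing over finite fields with an unknown sensing matrix: a sharp entropy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies compressed sensing over $\mathbb F_Q$ when the decoder does not know the sensing matrix. The decoder observes $Y=AX+U$. The $M\times N$ matrix $A$ has iid entries of fixed density, the $T$ columns of $X$ are independent samples of an irreducible aperiodic hidden Markov source with positive entropy rate, and $U$ is iid noise. Either $Q$ is prime, or the source and noise laws are invariant under nonzero scalars. When the dimensions grow proportionally with $M\le N$, we prove that, in base $Q$,
$$H(Y)=\min\{MT,\ H(A)+H(X)+H(U)\}+o(N^2).$$
Thus, up to $o(N^2)$ in entropy, the measurements are either uniform or determine both factors. Above the threshold, an arbitrarily small relative overhead permits exact recovery of $X$ by a computationally unrestricted decoder. For uniform $A$, the mutual information is also determined when $M>N$. The proof uses the polynomial Freiman–Ruzsa theorem.

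## I. Introduction

Bayesian compressed sensing recovers a random vector from fewer linear measurements than it has entries, by exploiting its prior distribution. Over finite fields, the problem arises when a sensor network collects correlated readings by random linear network coding [2]. Each packet that reaches the sink is a random linear combination of the data of the $N$ sensors.

Draper and Malekpour [3] analyzed independent sparse sources. Li, Bassi and Kieffer [1] treated stationary ergodic sources, sparse matrices and noise. With logarithms in base $Q$, their threshold for recovering readings of entropy rate $h$ from $M$ packets, under communication noise of entropy $h_u$, is
$$\frac MN=\frac{h}{1-h_u}.\tag{1}$$
They assume that the sink reads the sensing matrix from the packet headers, and they point out this assumption in their conclusion. A header describes $N$ coefficients, so its cost is substantial when the payload length $T$ is comparable to $N$. We ask what replaces (1) when the headers are removed.

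Several lines of work concern unknown mixing matrices. Noncoherent network coding [4], [5] designs the transmitted packets so that their span carries the message. Independent component analysis over finite fields [6], [7] separates uncoded sources from invertible mixtures, and has been proposed as a way to shorten headers [8]. Cluzeau and Tillich [9] bound the number of noisy codewords needed to identify a linear code, which corresponds to uniform data and $M>N$.

The closest formulation is real-valued dictionary learning. Kabashima *et al.* [10] study it in the proportional regime by nonrigorous replica and cavity methods. For noiseless data with a fraction $\rho$ of nonzero entries, they give the necessary counting condition $T\ge MN/(M-\rho N)$. We know of no earlier sharp threshold over a finite field for blind recovery of a compressible source from fewer packets than sensors.

Our contribution is to prove that the entropy counting bound is attained. For $M\le N$, under the source and field assumptions of Section II, the threshold is
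$$\frac MN=\frac{h}{1-h_u-h_aN/T},\tag{2}$$
provided the denominator is positive. Here $h_a$ is the entropy of one entry of the sensing matrix. Neither factor has to be uniform. Above (2), the remaining uncertainty is $o(N^2)$. It can be removed by appending $\delta N$ check symbols to each packet and sending $\delta N$ packets with headers, for any $\delta>0$. Unlike (1), formula (2) fails for some stationary ergodic sources.

The union bound of [1] does not carry over, because a competing source may now come with its own matrix. We instead show that uncertainty about the matrix makes the next measurement nearly uniform along a subgroup. We then bound the entropy of a measurement modulo all subgroups simultaneously.

The main external tool is the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [11], [12], previously applied to Reed–Muller codes in [13]. Lemma 2 combines it with an entropy version of the asymmetric Balog–Szemerédi–Gowers argument [14, Sec. 2.6]. The exchange of observations for side information in Section IV-D is in the spirit of pinning [15] and interpolation [16].

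Section II gives the model and the main theorem. Section III derives the counting bounds, and Section IV proves the matching lower bound. Section V treats exact recovery and the role of the assumptions. Section VI concludes.

## II. System Model and Problem Setup

Write $\mathbb F=\mathbb F_Q$ and $t^+=\max(t,0)$. Logarithms are in base $Q$. For an additive subgroup $W$ of $\mathbb F^m$, put $\dim W=\log|W|$ and $\operatorname{codim}W=m-\dim W$. A *subspace* is an $\mathbb F$-linear subgroup. Throughout,
$$N\to\infty,\qquad M/N\to\alpha,\qquad T/N\to\beta,\qquad 0<\alpha,\beta<\infty .$$
The letter $C$ denotes constants that depend only on the fixed model parameters.

### A. The source model

Let $(s_i)_{i\in\mathbb Z}$ be a stationary, irreducible, aperiodic Markov chain on a finite set $\Sigma$. The reading $x_i\in\mathbb F$ of sensor $i$ is a fixed function of $s_i$. We assume that $(x_i)$ has entropy rate $h>0$.

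This class contains the nonconstant iid sources and the irreducible aperiodic Markov sources of any finite order with positive entropy rate. It also covers readings affected by memoryless sensing noise, since the noisy reading can be included in the state.

A *snapshot* is a vector $x=(x_1,\dots,x_N)$. The matrix $X\in\mathbb F^{N\times T}$ has $T$ independent snapshots as its columns. Row $i$ is the payload of sensor $i$.

### B. The sensing model

The sink receives
$$Y=AX+U\in\mathbb F^{M\times T},$$
where $A,X,U$ are independent. It knows their laws but none of their values.

The entries of $U$ are iid with entropy $h_u$, which may be zero. The entries of $A$ follow the model of [1]. They are iid, equal to zero with probability $1-\gamma$, and otherwise uniform on $\mathbb F\setminus\{0\}$. The density $\gamma\in(0,1-1/Q]$ is fixed, and $h_a$ denotes the entropy of an entry. We write $y=Ax+u$ for a generic column and put $z=(x,u)$.

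We make the following assumption throughout.

**(F)** *Either $Q$ is prime, or the law of the process $(x_i)$ and the law of a noise symbol are invariant under multiplication by each nonzero scalar.*

We will use Odlyzko's bound [17]. If $a$ is a row or column of $A$ and $V$ is a fixed subspace, then
$$\Pr\{a\in V\}\le(1-\gamma)^{\operatorname{codim}V}.\tag{3}$$
Indeed, membership in $V$ determines $\operatorname{codim}V$ entries from the others.

### C. Main result

Put
$$c=\bigl(T(1-h_u)-Nh_a\bigr)^+ .$$

**Theorem 1.** *Assume the model above, including* (F).

*(i) If $\alpha\le1$, then for every admissible $\gamma$,*
$$H(Y)=\min\{MT,\ MNh_a+NTh+MTh_u\}+o(N^2),\tag{4}$$
$$I(X;Y)=\min\{NTh,\ Mc\}+o(N^2).\tag{5}$$

*(ii) If $A$ is uniform, then for every $\alpha$,*
$$I(X;Y)=\min\{NTh,\ Mc,\ N(T-N)^+\}+o(N^2).\tag{6}$$

In (5), each packet contributes $c$ symbols of information until the source entropy is exhausted. The loss $Nh_a$ per packet equals the length of an ideally compressed header. The extra term in (6) is the largest amount of information that the row space of $X$ can hold.

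## III. Necessary Condition for Asymptotic Perfect Recovery

**Proposition 1 (Counting bounds).** *For all $\alpha,\beta,\gamma$,*
$$H(Y)\le\min\{MT,\ MNh_a+NTh+MTh_u\}+o(N^2).\tag{7}$$
*If $T\ge N$, then also*
$$H(Y)\le MN+N(T-N)+MTh_u+2.\tag{8}$$
*Moreover, $H(A,X\mid Y)=o(N^2)$ requires $\alpha(\beta(1-h_u)-h_a)\ge\beta h$.*

By Fano's inequality, the last condition is necessary for recovering the pair $(A,X)$. Section V shows that it is necessary for recovering $X$ alone.

*Proof.* The matrix $Y$ has $MT$ entries and is a function of $(A,X,U)$. This gives (7). The last assertion follows from $H(Y)\le MT$ and
$$H(A,X\mid Y)=MNh_a+NTh+MTh_u-H(Y)+o(N^2).\tag{9}$$

For (8), describe $AX$ by an $N$-dimensional subspace of $\mathbb F^T$ containing its rows, followed by $N$ coordinates for each row. There are at most $4Q^{N(T-N)}$ such subspaces. Then use $H(Y)\le H(AX)+H(U)$. ∎

## IV. Lower Bound on the Entropy of the Measurements

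For a random vector $v\in\mathbb F^M$ and $0<\lambda<1$, define
$$F_\lambda(v)=\min_W\{H(v\bmod W)+\lambda\dim W\},$$
where $W$ ranges over the additive subgroups. The quantity $F_\lambda(Ax+u)$ is always evaluated with $A$ held fixed, so the minimizing subgroup may depend on $A$. Proposition 2 bounds this quantity, and Proposition 3 converts that bound into a bound on $H(Y)$.

### A. Entropy modulo a subgroup

Let $z^*$ denote either $z$ or the vector obtained from $z$ by cutting $x$ into consecutive blocks and making the blocks independent.

**Lemma 1.**

*(a) Let $v$ be a linear image of $z^*$, and let $\lambda\ge0$. The function $f(W)=H(v\bmod W)+\lambda\dim W$ satisfies*
$$f(W+W')+f(W\cap W')\le f(W)+f(W').\tag{10}$$
*It has a largest minimizer, and this minimizer is a subspace.*

*(b) For every interval $S$ and subgroup $W\subseteq\mathbb F^S$, one has $H(x_S\bmod W)\ge h\operatorname{codim}W$. Likewise, $H(u\bmod W)\ge h_u\operatorname{codim}W$ for every subgroup $W\subseteq\mathbb F^M$.*

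*(c) For every random vector $z'\in\mathbb F^{N+M}$ and every additive homomorphism $\varphi$ on $\mathbb F^{N+M}$,*
$$|H(\varphi z')-H(\varphi z^*)|\le CN^{3/4}D(z'\|z^*)^{1/4}.$$

*Proof.* (a) The pair $(v\bmod W,\ v\bmod W')$ is equivalent to $v\bmod(W\cap W')$, and each of its components determines $v\bmod(W+W')$. Submodularity of entropy and modularity of $\dim$ give (10). Hence a sum of minimizers is a minimizer.

If $Q$ is prime, every subgroup is a subspace. Otherwise (F) makes $f$ invariant under nonzero scalars, so its largest minimizer is invariant too.

(b) First let $W$ be a subspace of codimension $m$. By Gaussian elimination, $x_S\bmod W$ is equivalent to $m$ linear forms whose last nonzero coefficients occupy distinct positions $i_1<\dots<i_m$. The chain rule gives
$$H(x_S\bmod W)\ge\sum_r H(x_{i_r}\mid x_i,\ i<i_r)\ge mh.$$
Part (a), with $\lambda=h$, extends the inequality to subgroups. The same argument applies to $u$.

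(c) We use the transportation inequality of Marton and Samson [18], [19, Thm. 1]. Let $\mu$ be the law of $n$ symbols made up of independent stretches of finitely many fixed, irreducible, aperiodic finite chains. Then every law $\nu$ can be coupled with $\mu$ at expected Hamming distance at most $C\sqrt{nD(\nu\|\mu)}$.

The inequality passes to coordinatewise images of $\mu$, because a law on the image can be lifted with the same divergence. It therefore applies to $z^*$, with $n=N+M$.

If the expected fraction of differing coordinates is $d$, then $H(z'-z^*)\le3n\sqrt d$. Finally, $|H(\varphi z')-H(\varphi z^*)|\le H(z'-z^*)$. ∎

### B. Approximate periods

For random vectors $\xi,\zeta$, the Ruzsa distance is
$$d[\xi;\zeta]=H(\xi'-\zeta')-\tfrac12H(\xi)-\tfrac12H(\zeta),$$
where $\xi',\zeta'$ are independent copies. Let $\mathsf U_W$ be uniform on $W$. We need two known results for finite $\mathbb F$-vector spaces.

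*Polynomial Freiman–Ruzsa theorem* [12, Thm. 1.3]. For all $\xi,\zeta$, there is an additive subgroup $W$ with $d[\xi;\mathsf U_W]\le C\,d[\xi;\zeta]$. The constant depends only on the characteristic.

*Entropic Balog–Szemerédi–Gowers inequality* [11, Lemma A.2]. If $\xi_1,\xi_2$ are jointly distributed and $\omega=\xi_1+\xi_2$, then
$$\mathbb E_\omega\, d[(\xi_1|\omega);(\xi_2|\omega)]\le3I(\xi_1;\xi_2)+2H(\omega)-H(\xi_1)-H(\xi_2).\tag{11}$$

For independent $\xi$ and $\mathsf U_W$, the entropy $H(\xi-\mathsf U_W)$ equals $H(\xi\bmod W)+\dim W$ and is at least $H(\xi)$. It follows that
$$|H(\xi)-\dim W|\le2d[\xi;\mathsf U_W],\qquad H(\xi\bmod W)\le2d[\xi;\mathsf U_W].\tag{12}$$

The next lemma says that if a nearly independent shift preserves the law of $y$, then $y$ is nearly uniform along a subgroup whose dimension is at least about the entropy of the shift.

**Lemma 2.** *Let $y,y'$ have the same law on an $\mathbb F$-vector space of dimension at most $M$, and put $\xi=y'-y$. For an integer $R\ge1$, set*
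$$\kappa=C\bigl(M/R+2^RI(y;\xi)\bigr).$$
*There is a random subgroup $W$, jointly distributed with $y$, such that*
$$I(y;W)\le\kappa,\qquad \mathbb E\dim W\ge H(\xi)-\kappa,\qquad H(y\mid y\bmod W,\,W)\ge\mathbb E\dim W-\kappa.$$

*Proof.* Put $\iota=I(y;\xi)$ and $\kappa_0=M/R+2^R\iota$. Let $y_0,y_1,\dots$ be a stationary Markov chain whose consecutive pairs have the law of $(y,y')$. Let $E_m$ be the list of its first $m$ increments.

We have $H(E_m\mid y_0)=mH(\xi\mid y)$ and $H(E_m)\le mH(\xi)$. Given $E_m$, each $y_t$ with $t\le m$ is a translate of $y_0$. Since $H(y_t)=H(y_0)$,
$$I(y_t;E_m)=I(y_0;E_m)\le m\iota\qquad(0\le t\le m).\tag{13}$$

The function $g(m)=H(y_m-y_0)$ takes values in $[0,M]$. So there is $m\in\{1,2,4,\dots,2^{R-1}\}$ with $g(2m)-g(m)\le M/R$. Conditioning on $y_0,\dots,y_{m-1}$ also gives $g(m)\ge H(\xi)-\iota$. Put
$$\xi_1=y_m-y_0,\qquad \xi_2=y_{2m}-y_m,\qquad \omega=\xi_1+\xi_2 .$$
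The Markov property and (13) give $I(\xi_1;\xi_2)\le I(y_m;\xi_2)\le m\iota$. Therefore
$$H(\xi_1\mid\omega)=H(\xi_1,\xi_2)-g(2m)\ge g(m)-\kappa_0\ge H(\xi)-2\kappa_0.\tag{14}$$

The right side of (11) is at most $3\kappa_0$. Apply the Freiman–Ruzsa theorem for each value of $\omega$. By (12), the resulting subgroups $W=W(\omega)$ satisfy
$$|H(\xi_1\mid\omega)-\mathbb E\dim W|\le C\kappa_0,\qquad H(\xi_1\bmod W\mid\omega)\le C\kappa_0.\tag{15}$$

Take $(y_m,W)$ as the required pair. The first assertion follows from (13), since $W$ is a function of $E_{2m}$. The second follows from (14) and (15). For the third,
$$
\begin{aligned}
H(y_m\mid y_m\bmod W,\,W)&\ge H(\xi_1\mid \xi_1\bmod W,\ y_0,\ \omega)\\
&\ge H(\xi_1\mid\omega)-I(\xi_1;y_0\mid\omega)-H(\xi_1\bmod W\mid\omega).
\end{aligned}
$$
The middle term is at most $I(E_{2m};y_0)\le\kappa_0$. Now use (15). ∎

Call $v$ *$\lambda$-stable* if $H(v\mid v\bmod W)\le\lambda\dim W$ for every subgroup $W$. If $v$ has law $\rho$, define the overlap
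$$\operatorname{ov}(d)=\sum_w\min\{\rho(w),\rho(w+d)\}.$$

**Lemma 3.** *For every $\lambda<1$ and $\eta>0$ there is $\delta>0$ with the following property. If $v$ is a $\lambda$-stable linear image of $z^*$ in a space of dimension at most $M$, then*
$$\mathcal P=\{d:\operatorname{ov}(d)\ge Q^{-\delta N}\}$$
*has at most $Q^{\eta N}$ elements.*

*Proof.* Draw $d$ uniformly from $\mathcal P$. Given $d$, draw $w$ with probability $\min\{\rho(w),\rho(w+d)\}/\operatorname{ov}(d)$. Since $\operatorname{ov}(d)=\operatorname{ov}(-d)$, the vectors $w$ and $w+d$ have the same law. The conditional law of $w$ is at most $Q^{\delta N}\rho$, so
$$I(w;d)+D(w\|v)\le\delta N.$$

Apply Lemma 2 to $(w,w+d)$, with error at most $\kappa=C(M/R+2^R\delta N)$. The law of $w$ given $W$ has mean divergence at most $\kappa+\delta N$ from $\rho$. Lift it to a law on $\mathbb F^{N+M}$, using the conditional law of $z^*$ given $v$. This preserves the divergence.

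Apply Lemma 1(c) to the maps that produce $v$ and $v\bmod W$. Stability and Jensen's inequality give
$$\mathbb E\dim W-\kappa\le H(w\mid w\bmod W,\,W)\le\lambda\,\mathbb E\dim W+CN^{3/4}(\kappa+\delta N)^{1/4}.$$
Also, $\log|\mathcal P|\le\mathbb E\dim W+\kappa$. Since $\lambda<1$, choosing $R$ large and then $\delta$ small makes this at most $\eta N$. ∎

### C. All projections of a random measurement

**Proposition 2.** *For every fixed $0<\lambda<1$,*
$$\mathbb E_A F_\lambda(Ax+u)\ge\min\{\lambda M,\ Mh_u+N\min(h,\lambda)\}-o(N).$$

The proof adds the sensors in small blocks. A new sensor either contributes entropy $h$ or forces the subgroup to grow by one dimension, at cost $\lambda$. Lemma 3 leaves too few ways of adapting the subgroup to the new columns for this cost to be avoided.

*Proof.* Fix $0<\varepsilon<1$. Apply Lemma 3 with $\eta=\frac{\varepsilon^3}{8}\log\frac1{1-\gamma}$ to obtain $\delta$. Set
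$$k=\lfloor N\min(\varepsilon\delta/4,\ \varepsilon^2/8)\rfloor,\qquad k'=\lfloor2k/\varepsilon\rfloor .$$
Then $k'\le\delta N/2$ and $k+k'\le\varepsilon N/2$.

Cut the sensors into consecutive blocks $S_1,S_2,\dots$ of length $k$, with a possibly shorter last block. The number of blocks is bounded. Each block shares at most $\log|\Sigma|$ of information with the earlier ones. By Lemma 1(c), making the blocks independent changes $F_\lambda(Ax+u)$ by $o(N)$, uniformly in $A$. We assume from now on that they are independent.

*Step 1: the minimizers are nested.* Define
$$y_j=u+\sum_{i\le j}A_{S_i}x_{S_i},\qquad f_j(W)=H(y_j\bmod W)+\lambda\dim W.$$
Let $W_j$ be the largest minimizer of $f_j$, and put $F_j=f_j(W_j)$. Each $W_j$ is a subspace. Lemma 1(b) gives $F_0\ge M\min(h_u,\lambda)$.

The difference
$$f_{j+1}(W)-f_j(W)=I(x_{S_{j+1}};\,y_{j+1}\bmod W)$$
is nonnegative and nonincreasing in $W$. Thus $F_{j+1}\ge F_j$. Using (10), we also have
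$$
\begin{aligned}
f_{j+1}(W_j+W_{j+1})-f_{j+1}(W_{j+1})&\le f_j(W_j+W_{j+1})-f_j(W_{j+1})\\
&\le f_j(W_j)-f_j(W_j\cap W_{j+1})\le0 .
\end{aligned}
$$
Hence $W_j\subseteq W_{j+1}$.

*Step 2: a rank property of the new columns.* Consider a full block $S=S_{j+1}$. Condition on the earlier columns of $A$, and suppose that $\operatorname{codim}W_j\ge\varepsilon N$. Put
$$\mathbb G=\mathbb F^M/W_j,\qquad v=y_j\bmod W_j,\qquad \bar A=A_S\bmod W_j .$$
By minimality of $W_j$, the vector $v$ is $\lambda$-stable. Its set $\mathcal P$ from Lemma 3 does not depend on $A_S$.

We claim that, with probability $1-o(1)$, every subspace $\Lambda$ spanned by at most $k'$ elements of $\mathcal P$ satisfies
$$\dim\{e\in\mathbb F^k:\bar Ae\in\Lambda\}\le\varepsilon k.\tag{16}$$
If (16) fails for a given $\Lambda$, more than $\varepsilon k$ columns of $\bar A$ lie in the span of $\Lambda$ and their predecessors. Each such span has codimension at least $\varepsilon N/2$. By (3) and a union bound, the total failure probability is at most
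$$|\mathcal P|^{k'}\,2^k(1-\gamma)^{\varepsilon^2kN/2}\le2^k(1-\gamma)^{\varepsilon^2kN/4}=o(1).$$
Fix $A$ such that (16) holds at all these steps.

*Step 3: the gain from one block.* Suppose in addition that $W_*=W_{j+1}/W_j$ has dimension at most $k/\varepsilon$. Put $\bar y=(v+\bar Ax_S)\bmod W_*$, so that
$$F_{j+1}=H(\bar y)+\lambda\dim W_j+\lambda\dim W_* .\tag{17}$$
The subspace $V=W_*+\operatorname{im}\bar A$ has dimension at most $k'$. Define
$$\mathcal D=\operatorname{span}\{(d,e)\in\mathcal P\times\mathbb F^k:\ d+\bar Ae\in W_*\}\subseteq\mathbb G\times\mathbb F^k .$$
The map $(d,e)\mapsto d+\bar Ae$ sends $\mathcal D$ into $W_*$. An element of its kernel is determined by $e$ and satisfies $\bar Ae\in\operatorname{span}(\mathcal P\cap V)$. By (16),
$$\dim\mathcal D\le\dim W_*+\varepsilon k.\tag{18}$$

Draw two copies of $(v,x_S)$, conditionally independent given $\bar y$. Their difference $(d,e)$ satisfies $d+\bar Ae\in W_*$, so $d\in V$. Any particular value of $d$ has probability at most $\operatorname{ov}(d)$. Consequently
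$$\Pr\{d\notin\mathcal P\}\le|V|\,Q^{-\delta N}\le Q^{-\delta N/2}.$$
Outside this event, the two copies have the same class $\tau=(v,x_S)\bmod\mathcal D$. Conditional independence and Fano's inequality give $H(\tau\mid\bar y)\le2$ for large $N$. Thus $H(\bar y)\ge H(\tau)-2$.

Let $\mathcal D_1=\{d:(d,0)\in\mathcal D\}$, and let $\mathcal D_2$ be the projection of $\mathcal D$ onto $\mathbb F^k$. Their dimensions add up to $\dim\mathcal D$. The class $\tau$ determines $x_S\bmod\mathcal D_2$, and $(\tau,x_S)$ determines $v\bmod\mathcal D_1$. Independence of $v$ and $x_S$, stability and Lemma 1(b) give
$$
\begin{aligned}
H(\tau)&\ge H(v\bmod\mathcal D_1)+H(x_S\bmod\mathcal D_2)\\
&\ge H(v)-\lambda\dim\mathcal D_1+h(k-\dim\mathcal D_2)\\
&\ge H(v)-\lambda\dim\mathcal D+k\min(h,\lambda).
\end{aligned}
$$
Combining this with (17) and (18) yields
$$F_{j+1}\ge F_j+k\min(h,\lambda)-\varepsilon k-2.\tag{19}$$

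*Step 4: summation.* If some $W_j$ has codimension less than $\varepsilon N$, the final value is at least $F_j\ge\lambda M-\varepsilon N$.

Otherwise (19) applies to every full block, except those where the dimension grows by more than $k/\varepsilon$. By Step 1 there are at most $\varepsilon M/k$ such blocks. The final value is then at least
$$M\min(h_u,\lambda)+N\min(h,\lambda)-C\varepsilon N-O(1).$$
Since $F_\lambda\ge0$, the exceptional matrices cost $o(N)$ in expectation. Letting $\varepsilon\to0$ completes the proof. ∎

### D. Exchanging pilots for snapshots

Let $S$ be an interval of $b$ sensors. Resample the hidden states in $S$, conditionally on all states outside $S$. This produces a snapshot $x'$ with the same law as $x$. The difference $\Delta=x'-x$ is supported on $S$, and its law in $\mathbb F^b$ does not depend on the position of $S$.

**Lemma 4.** *Fix $0<\varepsilon<1$. Let $a\in\mathbb F^b$ have iid entries distributed as those of $A$. Let $\Delta_1,\dots,\Delta_j$ be independent copies of $\Delta$, independent of $a$, with $j=\lceil(h_a+\varepsilon)b\rceil$. Then, as $b\to\infty$,*
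$$H\bigl(a\mid(\Delta_i,\ a\cdot\Delta_i)_{i\le j}\bigr)=o(b).$$

The proof is in the Appendix.

**Proposition 3 (Lower bound on $H(Y)$).** *For all $\alpha,\beta,\gamma$,*
$$H(Y)\ge\min\Bigl\{MT,\ MNh_a+MTh_u+N\min\bigl(Th,(T-Nh_a)^+\bigr)\Bigr\}-o(N^2).\tag{20}$$

*Proof.* Suppose first that $\beta>h_a$. Choose a small $\varepsilon>0$ such that $\lambda=1-(h_a+2\varepsilon)/\beta$ is positive, and put $K=(1-\lambda)T$.

*Step 1: interpolation.* Fix a large integer $b$. Divide the sensors into $\lfloor N/b\rfloor$ intervals of length $b$, leaving fewer than $b$ unused. A *pilot* is a triple $(S,\Delta,A\Delta)$, where $S$ is a uniformly chosen interval and $\Delta$ is a fresh resampling difference on $S$. Pilots are used only in the proof.

For $0\le\theta\le1$, let $\mathcal Y_\theta$ consist of a Poisson$(\theta T)$ number of measurement columns and an independent Poisson$((1-\theta)K)$ number of pilots. Given $A$, all these observations are independent. Define $\Psi(\theta)=H(A\mid\mathcal Y_\theta)$.

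Each column carries at most $M$ symbols, so
$$\Psi(1)=H(A\mid Y)+O(M\sqrt T).$$
At $\theta=0$, each interval receives a Poisson number of pilots with mean tending to $(h_a+2\varepsilon)b$. Apply Lemma 4 to each row of $A$ on each interval. This gives $\Psi(0)\le\varepsilon_bN^2+o(N^2)$, where $\varepsilon_b\to0$ as $b\to\infty$.

Let $y=Ax+u$ be a fresh column. Resample $x$ on a uniformly chosen interval $S$, and put $y'=Ax'+u$ and $\xi=y'-y=A\Delta$. Differentiating the Poisson weights gives
$$\Psi'(\theta)=-T\,I(A;y\mid\mathcal Y_\theta)+K\,H(\xi\mid S,\Delta,\mathcal Y_\theta).$$
We have $I(A;y\mid\mathcal Y_\theta)=H(y\mid\mathcal Y_\theta)-H(y\mid A)$ and $H(Y)=H(A)-H(A\mid Y)+TH(y\mid A)$. Integrating therefore gives
$$H(Y)\ge H(A)+\int_0^1\bigl[TH(y\mid\mathcal Y_\theta)-KH(\xi\mid\mathcal Y_\theta)\bigr]d\theta-\varepsilon_bN^2-o(N^2).\tag{21}$$

*Step 2: the shift is nearly independent of $y$.* Put $\iota_\theta=I(y;\xi\mid\mathcal Y_\theta)$. The vector $\xi$ is a function of $(S,A_S,\Delta)$, the interval $S$ is independent of $(y,\mathcal Y_\theta)$, and $H(\Delta\mid S)\le b$. Hence
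$$\iota_\theta\le b+I(y;A_S\mid S,\mathcal Y_\theta).$$
For a fixed interval $S$ and successive measurement columns $y^{(1)},y^{(2)},\dots$, the chain rule gives
$$\sum_{t\ge0}I\bigl(y^{(t+1)};A_S\mid y^{(1)},\dots,y^{(t)},\text{pilots}\bigr)\le bM.$$
Every atom of the Poisson$(\theta T)$ law is at most $(\theta T)^{-1/2}$. It follows that
$$\int_0^1\iota_\theta\,d\theta\le b+2bM/\sqrt T=o(N).\tag{22}$$

*Step 3: bounding the integrand.* Write $\mathcal Y=\mathcal Y_\theta$. Given $\mathcal Y$, the vectors $y$ and $y'$ have the same law. Apply Lemma 2 for each value of $\mathcal Y$. Draw the resulting subgroup $W$ from $(\mathcal Y,y)$, conditionally independently of everything else. With $\kappa_\theta=C(M/R+2^R\iota_\theta)$, we obtain
$$H(\xi\mid\mathcal Y)\le\mathbb E\dim W+\kappa_\theta,\tag{23}$$
$$H(y\mid\mathcal Y)\ge H(y\bmod W\mid W,\mathcal Y,A)+\mathbb E\dim W-\kappa_\theta.\tag{24}$$

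The fresh vector $z$ is independent of $(A,\mathcal Y)$. Therefore
$$I(z;W,\mathcal Y,A)\le I(A,z;W\mid\mathcal Y)=I(y;W\mid\mathcal Y)\le\kappa_\theta .$$
By Lemma 1(c), replacing the conditional law of $z$ by its prior changes the entropy on the right of (24) by at most $CN^{3/4}\kappa_\theta^{1/4}$. The definition of $F_\lambda$ then gives
$$H(y\bmod W\mid W,\mathcal Y,A)+\lambda\,\mathbb E\dim W\ge\mathbb E_AF_\lambda(Ax+u)-CN^{3/4}\kappa_\theta^{1/4}.$$
Since $T-K=\lambda T$, this inequality together with (23) and (24) bounds the integrand of (21) below by
$$T\,\mathbb E_AF_\lambda(Ax+u)-2T\kappa_\theta-CTN^{3/4}\kappa_\theta^{1/4}.$$

Use (22) and Jensen's inequality. After dividing by $N^2$, let $N$, then $R$, and then $b$ tend to infinity. We get
$$H(Y)\ge MNh_a+T\,\mathbb E_AF_\lambda(Ax+u)-o(N^2).\tag{25}$$
Now insert Proposition 2 and let $\varepsilon\to0$. This proves (20) for $\beta>h_a$.

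*Step 4: short packets.* Suppose that $\beta\le h_a$. Take $\beta'>h_a$ and a measurement matrix $Y'$ with $T'=\lceil\beta'N\rceil$ columns. By (25), $H(Y')\ge MNh_a-o(N^2)$. The columns are exchangeable, so $H(Y)/T\ge H(Y')/T'$. Letting $\beta'\downarrow h_a$ gives $H(Y)\ge MT-o(N^2)$. ∎

### E. Proof of Theorem 1

If $\alpha\le1$, then $MNh_a+N(T-Nh_a)^+\ge MT-o(N^2)$. So (20) matches (7), which proves (4). If $A$ is uniform, then $h_a=1$ and (20) matches the bounds of Proposition 1 for every $\alpha$.

It remains to compute $H(Y\mid X)$. Given $X$, the rows of $Y$ are iid. Thus $H(Y\mid X)=Mq$, where $q$ does not depend on $M$, and
$$q\le\min\{T,\ Nh_a+Th_u\}=T-c.$$
Apply (20) to a system $Y'$ with $M'=\lceil\alpha'N\rceil$ packets. It gives
$$M'q\ge H(Y')-NT\ge M'(T-c)-NT-o(N^2).$$
Since $\alpha'$ can be arbitrarily large,
$$H(Y\mid X)=M(T-c)+o(N^2).\tag{26}$$
Subtracting (26) from $H(Y)$ proves (5) and (6). ∎

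## V. Sufficient Condition for Asymptotic Perfect Recovery

### A. Achievability with vanishing relative overhead

Exact recovery needs some additional information in general. For an iid source, permuting the rows of $X$ and the columns of $A$ preserves both $Y$ and the prior.

Fix $\delta>0$, put $L=\lceil\delta N\rceil$, and extend the protocol in two ways.

- Sensor $i$ appends $L$ check symbols $\phi_i(X_i)$ to its payload $X_i$. The maps $\phi_i:\mathbb F^T\to\mathbb F^L$ are independent, uniformly random and known to the sink. These symbols pass through the same unknown matrix $A$, with fresh noise.
- The sink receives $L$ further packets $BX+U'$ with headers. The known matrix $B$ and the noise $U'$ are fresh, with the same entry laws as $A$ and $U$.

The total overhead is $O(\delta N^2)$ symbols.

**Proposition 4 (Exact recovery).** *Assume the model of Section II.*

*(a) Suppose that*
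$$\alpha\bigl(\beta(1-h_u)-h_a\bigr)>\beta h\qquad\text{and}\qquad\beta(1-h)>h_a.\tag{27}$$
*Then, for every $\delta>0$, the extended protocol has a decoder with $\Pr\{\hat X\ne X\}\to0$.*

*(b) Suppose that the first inequality is strictly reversed, or that $A$ is uniform and the second is strictly reversed. Then there is $\delta_0>0$ such that no decoder given $Y$ and any $\delta_0N^2$ further symbols has vanishing error probability.*

When $\alpha\le1$, the first inequality in (27) implies the second. In that range, (2) is therefore the sharp threshold for exact recovery with vanishing relative overhead.

*Proof.* (a) By (9), (20) and (27), $H(A,X\mid Y)=o(N^2)$. Markov's inequality, applied to the negative logarithm of the posterior, gives a list $\mathcal L(Y)$ of $Q^{o(N^2)}$ pairs that contains $(A,X)$ with probability $1-o(1)$.

Fix a small $\varepsilon>0$. By (3) and a union bound over sets of columns, with probability $1-o(1)$ every $\lceil\varepsilon N\rceil$ columns of $A$ have rank at least $\varepsilon N/2$. Delete from the list all pairs whose matrix lacks this property.

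Condition (27) implies $h_u<1$. By (F), the noise law $p_u$ is then not invariant under any nonzero translation. Hence
$$\zeta=\max_{d\ne0}\sum_w\sqrt{p_u(w)p_u(w+d)}<1 .$$
By the Bhattacharyya bound, a word at Hamming distance $m$ from the transmitted word has at least the same likelihood with probability at most $\zeta^m$.

First select a member of the list by maximum likelihood, using only the received check symbols. Let $\Phi(X)$ be the matrix of check symbols. Condition on $A,X,Y$ and $\Phi(X)$, and consider a candidate $(A',X')$ with at least $\varepsilon N$ wrong rows. The corresponding rows of $\Phi(X')$ are independent and uniform. So the columns of $A'\Phi(X')-A\Phi(X)$ are independent, and each is uniform on an affine subspace of dimension at least $\varepsilon N/2$.

Each such column has at least $\varepsilon N/2$ independent uniform coordinates. The candidate therefore beats or ties the true pair with probability at most
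$$\Bigl(\frac{1+(Q-1)\zeta}{Q}\Bigr)^{\varepsilon NL/2}=Q^{-\Omega(N^2)}.$$
A union bound over the list shows that, with probability $1-o(1)$, the selected matrix $\tilde X$ has fewer than $\varepsilon N$ wrong rows.

Next decode each column from the $L$ packets with headers. Use maximum likelihood among the vectors within Hamming distance $\varepsilon N$ of the corresponding column of $\tilde X$. By (3), a row of $B$ distinguishes two given distinct vectors with probability at least $\gamma$. Each wrong candidate therefore wins with probability at most $(1-\gamma(1-\zeta))^L$. There are at most $Q^{3\sqrt\varepsilon N}$ candidates per column. For small enough $\varepsilon$, the union bound over candidates and columns tends to zero.

(b) Equation (26) gives $I(X;Y)\le Mc+o(N^2)$ for all $\alpha$ and $\gamma$. For uniform $A$, we also have (6). Under either hypothesis, $H(X\mid Y)\ge2\delta_0N^2$ for some $\delta_0>0$ and all large $N$. The extra symbols reduce this by at most $\delta_0N^2$, even if they use shared randomness independent of $(A,X,U)$. Fano's inequality bounds the error probability away from zero. ∎

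### B. Discussion and numerical results

Table I evaluates (1) and (2) for $Q=2$, iid Bernoulli$(0.05)$ readings, noise crossover probability $0.01$ and $T=4N$. A sparse matrix lowers the threshold even when it is not transmitted, because the sink has less to learn about it.

**Table I. Threshold value of $M/N$**

| Sensing matrix | $h_a$ | Threshold |
|---|---|---|
| Known | – | 0.312 |
| Unknown, $\gamma=0.05$ | 0.286 | 0.338 |
| Unknown, uniform | 1 | 0.428 |

Two examples show that neither aperiodicity nor (F) can simply be dropped. In both, $A$ is uniform, $M=N$ and there is no noise.

*Ergodicity is not enough.* Let $Q=2$ and let $N$ be even. In each snapshot, choose the even or the odd sensors with equal probability. Give the chosen sensors independent uniform readings and set the others to zero. This source is stationary and ergodic, with $h=1/2$. For $T=2N$, formula (4) would give $H(Y)=2N^2+o(N^2)$.

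However, the columns of $Y$ lie in the union of two subspaces of dimension $N/2$. Describing these subspaces and then the columns gives $H(Y)\le\frac32N^2+O(N)$.

*Subfields matter.* Let $Q=4$, and let the readings be iid uniform on $\mathbb F_2$, so that $h=1/2$. For $T=3N$, formula (5) would give $H(X\mid Y)=o(N^2)$. But for every $G\in\mathrm{GL}_N(\mathbb F_2)$, the pair $(AG^{-1},GX)$ has the same prior probability and the same product as $(A,X)$. Since $X$ has full row rank with high probability, $H(X\mid Y)\ge\frac12N^2-o(N^2)$.

## VI. Conclusions and Future Work

For irreducible aperiodic hidden Markov readings with positive entropy rate, and under (F), we have determined the leading-order information in finite-field compressed sensing with an unknown matrix. The result covers every fixed density when $M\le N$, and every ratio $M/N$ when the matrix is uniform. In the compressed regime, each packet loses exactly the entropy of its coefficient vector. The same threshold governs exact recovery with vanishing relative overhead.

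Several questions remain open. The decoder searches an exponentially large set, and no efficient algorithm is claimed. We have not proved uniqueness up to permutation and scaling with no overhead at all. For nonuniform matrices with $M>N$, the bounds of Propositions 1 and 3 do not always meet. Densities that vanish with $N$ are also outside the present analysis.

## Appendix: Proof of Lemma 4

Define the set of biased linear forms
$$\mathcal B=\{e\in\mathbb F^b:\Pr\{e\cdot\Delta=0\}>Q^{-1+\varepsilon/4}\}.$$
We first show that $\log|\mathcal B|=o(b)$.

Take $S=\{1,\dots,b\}$, and let $\chi$ be a nontrivial additive character of $\mathbb F$. The vectors $x_S$ and $x'_S$ are conditionally iid, so
$$\Pr\{e\cdot\Delta=0\}=\frac1Q+\frac1Q\sum_{t\ne0}\mathbb E\,\Bigl|\mathbb E\bigl[\chi(te\cdot x_S)\mid(s_i)_{i\notin S}\bigr]\Bigr|^2.\tag{28}$$

Fix $\ell$ large enough that the $\ell$-step transition matrix is positive. Let $\mathcal N$ be the set of $f\in\mathbb F^\ell$ for which $\chi(f\cdot x_1^\ell)$ is almost surely determined by $(s_0,s_\ell)$. This set is a subgroup. Its characters determine $x_1^\ell$ modulo a subgroup of codimension $\dim\mathcal N$. Lemma 1(b) therefore gives
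$$h\dim\mathcal N\le2\log|\Sigma|.\tag{29}$$

Cut $S$ into windows of length $\ell$. In (28), condition also on $s_\ell,s_{2\ell},\dots$. By Jensen's inequality, this can only increase each term. The inner expectation now factors over the windows, and each factor has modulus at most one.

Suppose the restriction of $te$ to a full window is outside $\mathcal N$. Then, for some pair of boundary states, its factor has modulus bounded away from one. That pair occurs with probability bounded away from zero, whatever the earlier boundary states are. Both bounds depend only on $\ell$ and the source. If there are $m$ such windows, using every second one bounds the corresponding term of (28) by $(1-c_\ell)^{\lfloor m/2\rfloor}$, for some $c_\ell>0$.

Consequently, each $e\in\mathcal B$ has a nonzero multiple with at most $m_0=m_0(\varepsilon,\ell)$ full windows outside $\mathcal N$. Hence
$$|\mathcal B|\le Q^{\ell+1}(bQ^\ell)^{m_0}|\mathcal N|^{b/\ell}.$$
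By (29), $\limsup_b b^{-1}\log|\mathcal B|\le2\log|\Sigma|/(h\ell)$. Since $\ell$ can be arbitrarily large, $\log|\mathcal B|=o(b)$.

Now take a typical set for $a$ with at most $Q^{(h_a+\varepsilon/4)b}$ elements and probability $1-o(1)$. The probability that some typical $a'$ with $a'-a\notin\mathcal B$ agrees with all $j$ measurements is at most
$$Q^{(h_a+\varepsilon/4)b-(1-\varepsilon/4)(h_a+\varepsilon)b}\le Q^{-\varepsilon b/4}.$$
With probability $1-o(1)$, the first consistent typical vector therefore determines $a$ up to an element of $\mathcal B$. The conditional entropy of $a$ is at most $1+\log|\mathcal B|+o(b)=o(b)$. ∎

## References

[1] W. Li, F. Bassi and M. Kieffer, "Robust Bayesian compressed sensing over finite fields: asymptotic performance analysis," arXiv:1401.4313, 2014.

[2] T. Ho *et al.*, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

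[3] S. C. Draper and S. Malekpour, "Compressed sensing over finite fields," *Proc. IEEE ISIT*, 2009.

[4] R. Koetter and F. R. Kschischang, "Coding for errors and erasures in random network coding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] M. Jafari Siavoshani, S. Mohajer, C. Fragouli and S. Diggavi, "On the capacity of non-coherent network coding," arXiv:1001.1658, 2010.

[6] A. Yeredor, "Independent component analysis over Galois fields of prime order," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[7] A. Painsky, S. Rosset and M. Feder, "Linear independent component analysis over finite fields: algorithms and bounds," arXiv:1809.05815, 2018.

[8] I. Nemoianu *et al.*, "On a practical approach to source separation over finite fields for network coding applications," *Proc. IEEE ICASSP*, 2013.

[9] M. Cluzeau and J.-P. Tillich, "On the code reverse engineering problem," *Proc. IEEE ISIT*, 2008.

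[10] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata and L. Zdeborová, "Phase transitions and sample complexity in Bayes-optimal matrix factorization," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[11] W. T. Gowers, B. Green, F. Manners and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025.

[12] W. T. Gowers, B. Green, F. Manners and T. Tao, "Marton's conjecture in abelian groups with bounded torsion," arXiv:2404.02244, 2024.

[13] E. Abbe, C. Sandon, V. Shashkov and M. Viazovska, "Polynomial Freiman–Ruzsa, Reed–Muller codes and Shannon capacity," arXiv preprint, 2024.

[14] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[15] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[16] J. Barbier and N. Macris, "The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Related Fields*, vol. 174, 2019.

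[17] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, 1988.

[18] K. Marton, "Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration," *Ann. Probab.*, vol. 24, 1996.

[19] P.-M. Samson, "Concentration of measure inequalities for Markov chains and Φ-mixing processes," *Ann. Probab.*, vol. 28, 2000.
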